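# QUANTILE OPTIMIZATION WHEN THE GRADIENT HAS NO MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the $\alpha$-quantile of a convex random function on $\mathbb R^d$, using one value and one subgradient of each sample. The Lipschitz constant $L$ of a sample need only satisfy $\mathbb P[L>t]\le t^{-p}$ for some $0<p\le1$, so the gradient may have no mean. We assume that the quantile functions at levels near $\alpha$ are convex, that the $\alpha$-quantile is bounded, and that the density near it is bounded above and below. No ordering or symmetry of the samples is required. We give an algorithm that stores $O(d^2)$ numbers and finds an $\varepsilon$-optimal decision from $\tilde O(\varepsilon^{-2-2/p-4/p^2})$ samples, independently of $d$. For expectations, no finite bound is possible under such tails. For the median and $p\le1/3$, we show that the exponent must be at least $4/p-2$. If the gradient is left unrestricted on an event of probability $O(\varepsilon^2)$, exponentially many samples are needed. If the sample functions need not be convex, there is no dimension-free bound at all.

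**Key words.** quantile optimization, stochastic gradient, heavy tails, oracle complexity, Gaussian surface area

## 1. Introduction.

The stochastic gradient method minimizes a convex expectation with a number of samples that does not depend on the dimension. This guarantee deteriorates as the tails become heavier. If the gradient has a bounded moment of order $1<p\le2$, the optimal number of samples is of order $\varepsilon^{-p/(p-1)}$ ([13], [19]). At $p=1$ no finite bound exists, even on an interval. To see this, take the loss $\pm\theta/\delta$ with probability $\delta$, and zero otherwise, and let $\delta\to0$.

Kim and Powell [9] proposed to escape this difficulty by optimizing a quantile. Their algorithm applies an asymmetric signum function to the stochastic gradient. It needs no moments and stores no history. However, it requires the values and the derivatives of the samples to be ordered in the same way, or in exactly opposite ways, and their proof treats a scalar decision. This leaves a basic question. Without that ordering, does a quantile admit a dimension-free method with polynomial complexity when the gradient has no mean?

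The difficulty is that the gradient of a quantile is itself an expectation. Under regularity conditions it is the conditional mean of the sample gradient, given that the loss equals the quantile ([4], [11]). With heavy tails this mean may not exist. Discarding the rare samples with large gradients changes the quantile very little, but it leaves a function that is only approximately convex. In high dimension such functions can be very hard to minimize ([17], [18]).

Later stochastic approximation methods for quantiles dispense with the ordering ([5], [6], [8]). In particular, Hu, Song and Fu [6] obtain convergence rates under smoothness and strong convexity. General derivative-free methods need no sample gradients, but their guarantees grow polynomially with the dimension ([10], [14]). Gradient methods that go beyond the $p/(p-1)$ rate use symmetry of the noise or related structure ([7], [16]). To our knowledge, the question above has remained open.

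We answer it affirmatively for every tail index $p>0$ (Theorem 3.1). The hypotheses are convex sample functions, convex quantile functions near the level $\alpha$, a bounded objective, and two-sided density bounds near the quantile.

The proof rests on the following observation. However steep a convex function is, it crosses a given level at most twice along a line. After a random perturbation of the query point, a rare sample can therefore contribute little more than its probability, divided by the perturbation radius, to the slope in the perturbed directions. We cannot perturb all directions without paying for the dimension, so the algorithm learns the covariance of the perturbation. A regret inequality then transfers the bound to the one direction that matters, that of the unknown optimum. This replaces the missing moment assumption.

We also show that the far tail cannot simply be ignored. An event of probability $O(\varepsilon^2)$ can move the median by only $O(\varepsilon^2)$. Yet unrestricted gradients on such an event make the problem exponentially hard (Theorem 4.1).

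The paper is arranged as follows. In §2, we prove two lemmas about perturbations. In §3, we state the assumptions and the algorithm and prove the upper bound. In §4, we prove the lower bounds. In §5, we state what remains open.

## 2. Perturbing a Convex Function.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|b\|_C:=(b^\top Cb)^{1/2}$. The Gaussian surface area of a convex set in $\mathbb R^d$ can be of order $d^{1/4}$ ([2], [12]). Our first lemma says that it is bounded by an absolute constant once the scale of the Gaussian is random. The two estimates in the proof are the radial and normal estimates of Ball and Nazarov.

**Lemma 2.1.** *Let $g:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, and let $w:\mathbb R\to[0,\infty)$ be bounded and integrable. Let $Z$ be standard Gaussian, let $U$ be independent and uniform on $[0,1]$, and put $X=e^UZ$. Then*

$$\mathbb E\big[w(g(X))\,|\langle X,\nabla g(X)\rangle|\ \big|\ Z\big]\le2\int w,\tag{2.1}$$

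$$\mathbb E\big[w(g(X))\,\|\nabla g(X)\|\big]\le3\int w.\tag{2.2}$$

**Proof:** The function $u\mapsto g(e^uZ)$ has at most two monotone pieces, and its derivative at $U$ is $\langle X,\nabla g(X)\rangle$. A change of variables on each piece gives (2.1).

Let $K$ be a closed convex set with nonempty interior and outer unit normal $n(x)$. Let $\varphi$ be the Gaussian density and $\sigma$ the surface measure. For $u>0$, the map $x\mapsto x+un(x)$ sends $\partial K$ into the set at distance $u$ from $K$. Projection onto $K$ is a 1-Lipschitz left inverse, so the map does not decrease surface measure. The coarea formula for the distance to $K$ gives

$$1\ge\int_{\partial K}\varphi(x)\int_0^\infty e^{-u\langle x,n(x)\rangle-u^2/2}\,du\,d\sigma(x)\ge\int_{\partial K}\frac{\varphi(x)\,d\sigma(x)}{1+|\langle x,n(x)\rangle|}.$$

For the last step, let $c\ge0$. Then $\int_0^\infty(c+u)e^{-cu-u^2/2}du=1$, and the mean of $u$ under the normalized weight $e^{-cu-u^2/2}$ is at most $1$.

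Apply this to the sublevel sets of $g_\tau(z):=g(\tau z)$, with $n=\nabla g_\tau/\|\nabla g_\tau\|$. The coarea formula for $g_\tau$ gives

$$\mathbb E\left[\frac{w(g_\tau(Z))\,\|\nabla g_\tau(Z)\|}{1+|\langle Z,n(Z)\rangle|}\right]\le\int w.$$

Since $1\le1/(1+c)+c$ for $c\ge0$,

$$\mathbb E\big[w(g_\tau)\|\nabla g_\tau\|\big]\le\int w+\mathbb E\big[w(g_\tau)|\langle Z,\nabla g_\tau\rangle|\big].$$

Averaging over $\tau=e^U\ge1$ and using (2.1) proves (2.2). □

The second lemma is a dimension-free form of the matrix multiplicative weights inequality ([1], [20]).

**Lemma 2.2.** *Let $A_1,\dots,A_T$ be positive semidefinite matrices with trace at most $1$. Put*

$$S_t:=\sum_{i<t}A_i,\qquad M_t:=T+\operatorname{tr}(e^{S_t}-I),\qquad C_t:=\frac{e^{S_t}-I}{M_t}.\tag{2.3}$$

*Then, for every $n\le T$ and $\|v\|\le1$,*

$$\sum_{t\le n}v^\top A_tv\le\log T+2+2\sum_{t\le n}\operatorname{tr}(C_tA_t).$$

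**Proof:** The Golden–Thompson inequality states that $\operatorname{tr}e^{S+A}\le\operatorname{tr}(e^Se^A)$ for symmetric $S$ and $A$. Together with $e^{A_t}\preceq I+2A_t$, it gives

$$M_{t+1}\le M_t+2M_t\operatorname{tr}(C_tA_t)+2\operatorname{tr}A_t\le M_t\exp\big(2\operatorname{tr}(C_tA_t)+2/T\big).$$

Moreover, $M_1=T$ and $\exp(v^\top S_{n+1}v)\le M_{n+1}$. Taking logarithms completes the proof. □

## 3. Optimizing the Quantile of a Convex Random Function.

### 3.1. Assumptions.

Let $\mathbb B$ be the open ball of radius $2$ in $\mathbb R^d$. Let $\Theta$ be a nonempty closed convex subset of the closed unit ball. For a measurable random function $F:\mathbb B\times\Omega\to\mathbb R$, define

$$\Phi(\theta,y):=\mathbb P[F(\theta)\le y],\qquad q_\beta(\theta):=\inf\{y:\Phi(\theta,y)\ge\beta\}.$$

A *query* at $\theta\in\mathbb B$ draws a fresh independent $\omega$. It returns $F(\theta,\omega)$ and a measurably selected subgradient of $F(\cdot,\omega)$ at $\theta$. Fix $\alpha\in(0,1)$, $p\in(0,1]$ and $\kappa>1/\min\{\alpha,1-\alpha\}$. We assume the following.

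**(A1)** Each $F(\cdot,\omega)$ is convex, with a finite Lipschitz constant $L(\omega)$.

**(A2)** $\mathbb P[L>t]\le t^{-p}$ for all $t>0$.

**(A3)** The function $q_\beta$ is convex on $\mathbb B$ whenever $|\beta-\alpha|\le1/\kappa$, and $|q_\alpha|\le\kappa$. For each $\theta\in\mathbb B$, the difference quotients of $\Phi(\theta,\cdot)$ on the interval $|y-q_\alpha(\theta)|\le1/\kappa$ lie in $[1/\kappa,\kappa]$.

Lighter tails are covered by $p=1$. Convexity of the quantiles holds, for example, when the loss is jointly convex in the decision and in a random vector whose law is a convex measure in the sense of Borell ([3], [15]). This includes the multivariate Cauchy and Student laws.

For a concrete example, let $F(\theta)=R\,(Z_0+\langle Z,\theta\rangle)$. Here $Z_0\sim N(0,1)$, $Z\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le1$, and $p/R^2\sim\chi^2_p$ are independent. Then $q_\beta(\theta)$ is a Student quantile times $(1+\theta^\top\Sigma\theta)^{1/2}$. For $\alpha>1/2$, a constant multiple of $F$ satisfies (A1)–(A3), with constants independent of $d$.

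Since $q_\alpha$ is convex and bounded by $\kappa$ on $\mathbb B$, it is $4\kappa$-Lipschitz on the ball of radius $3/2$. Let $\theta^*$ minimize it over $\Theta$, and put $q^*:=q_\alpha(\theta^*)$. In this section, implied constants depend only on $p$ and $\kappa$, and $\varepsilon$ is small in terms of these two numbers.

**Theorem 3.1.** *Assume (A1)–(A3). There are constants $\varepsilon_0$ and $c$, depending only on $p$ and $\kappa$, with the following property. For every $d$ and every $\varepsilon\le\varepsilon_0$, the algorithm of §3.2 makes at most*

$$\varepsilon^{-2-2/p-4/p^2}\log^c(1/\varepsilon)$$

*queries and returns $\hat\theta\in\Theta$ such that*

$$\mathbb P\big[q_\alpha(\hat\theta)\le q^*+\varepsilon\big]\ge9/10.$$

*It stores $O(d^2)$ numbers. The work per query is dominated by a bounded number of $d\times d$ eigendecompositions and one projection onto $\Theta$.*

### 3.2. The Algorithm and Its Stepsizes.

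Put

$$\ell:=\log\frac1\varepsilon,\qquad h:=\frac{\varepsilon}{\ell^2},\qquad r:=\frac h\ell,\qquad\lambda:=r^{2/p},\qquad s:=\lambda h,$$

$$\Lambda:=(sh)^{-1/p},\qquad\eta:=h^3\Lambda^{p-2},\qquad T:=\lceil1/(\eta h)\rceil.$$

Here $h$ is a bandwidth, $r$ is the perturbation radius, $\Lambda$ is a truncation level and $\eta$ is the stepsize. Up to a power of $\ell$, the number $T$ equals $\varepsilon^{-2-2/p-4/p^2}$. Define

$$k(u):=(1-|u|)_+,\qquad w(u):=\frac{\mathbf 1\{|u|\le\Lambda\}}{h+|u|}.$$

We estimate $q_\alpha(\theta)$ by bisection of $[-\kappa,\kappa]$, using the asymmetric signum function $sgn_\alpha(u):=\mathbf 1\{u\ge0\}-\alpha$ of [9]. At a midpoint $y$, add up $sgn_\alpha(y-F(\theta,\omega))$ over $\lceil\ell^2/h^2\rceil$ queries. Keep the lower half of the interval if the sum is nonnegative, and the upper half otherwise. Return the midpoint once the length is at most $h$.

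This takes $O(\ell^3/h^2)$ queries. By (A3) and Hoeffding's inequality, a decision at a midpoint with $|y-q_\alpha(\theta)|>h$ is wrong with probability at most $e^{-2\ell^2/\kappa^2}$. If no such decision is wrong, the estimate is within $2h$ of $q_\alpha(\theta)$. We call an estimate with this error *accurate*.

Start with any $\theta_1\in\Theta$ and $S_1=0$. For $t=1,\dots,T$, perform the following steps.

1. If $t=1$, or if $\theta_t$ is farther than $h$ from the current *anchor*, make $\theta_t$ the anchor. In that case, estimate $q_\alpha(\theta_t)$ and let $y$ be the estimate.

2. Form $C_t$ from $S_t$ as in (2.3), and put $\Sigma_t:=C_t+\theta_t\theta_t^\top$. Draw fresh $U$ and $Z$ as in Lemma 2.1, and put $W_t:=re^U\Sigma_t^{1/2}Z$.

3. If $\|W_t\|\le h$, query $\theta_t+W_t$, obtaining a value $F_t$ and a subgradient $\xi_t$. If also $0<\|\xi_t\|\le\Lambda$, put
$$G_t:=k\Big(\frac{F_t-y}h\Big)\frac{\xi_t}h,\qquad b_t:=\min\{1,\lambda\|\xi_t\|\}\,w(F_t-y)\,\xi_t,$$
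$$m_t:=h\|\xi_t\|^p+\|b_t\|_{C_t},\qquad A_t:=\eta\,\frac{b_tb_t^\top}{m_t}.$$
In every other case, set $G_t$, $b_t$, $m_t$ and $A_t$ to zero.

4. With $\Pi_\Theta$ the Euclidean projection, update
$$\theta_{t+1}:=\Pi_\Theta(\theta_t-\eta G_t),\qquad S_{t+1}:=S_t+A_t.$$

Return the anchor with the smallest estimate. Stop early if $2T$ queries have been used. Only $\theta_t$, $S_t$, the current and best anchors, and a few scalars need to be stored.

The vector $G_t$ is a truncated kernel estimate of the direction of the quantile gradient, as in [11]. The vector $b_t$ measures the error of that estimate, and $S_t$ steers later perturbations toward the directions in which the error is large.

### 3.3. Convergence.

We analyze the algorithm without the early stop and account for the stop at the end. Call round $t$ *active* if all estimates so far are accurate and $q_\alpha(\theta_i)>q^*+\varepsilon/2$ for every $i\le t$. Let $\mathbb E_t$ denote conditional expectation after step 1 of round $t$. Whether the round is active is determined at that time.

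The first proposition uses the convexity of the quantiles over a small but finite step $s$. Over such a step, samples with $L>\Lambda$ can be discarded.

**Proposition 3.2.** *In an active round, with $X_t:=\theta_t+W_t$,*

$$\mathbb E_t\big[\langle G_t,X_t-\theta^*\rangle+12\,|\langle b_t,X_t-\theta^*\rangle|\big]\ge\frac{\varepsilon}{5\kappa}.$$

**Proof:** Fix $x=X_t$ with $\|W_t\|\le h$, and put $v:=\theta^*-x$, so that $\|v\|\le3$. Accuracy and the Lipschitz bound give $|y-q_\alpha(x)|=O(h)$.

Let $|y'-y|\le h$ and $\beta:=\Phi(x,y')$. By (A3), $\beta=\alpha+O(h)$ and $q_\beta(\theta^*)=q^*+O(h)$. Since the round is active and $h=o(\varepsilon)$, we have $q_\beta(\theta^*)\le y'-\varepsilon/4$. Also $q_\beta(x)\le y'$. Convexity of $q_\beta$ gives

$$q_\beta(x+sv)\le y'-s\varepsilon/4.$$

Both $y'$ and $y'-s\varepsilon/4$ are within $O(h)$ of $q_\alpha(x+sv)$. The lower density bound therefore yields

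$$\Phi(x+sv,y')\ge\Phi(x,y')+\frac{s\varepsilon}{4\kappa}.\tag{3.1}$$

Define

$$\chi(f):=\int_f^\infty k(u)\,du,\qquad\bar\Phi(x):=\mathbb E\,\chi\Big(\frac{F(x)-y}h\Big)=\int k(u)\,\Phi(x,y+hu)\,du.$$

Averaging (3.1) gives

$$\bar\Phi(x+sv)-\bar\Phi(x)\ge\frac{s\varepsilon}{4\kappa}.\tag{3.2}$$

Next, for all real $f$ and $\Delta$,

$$\chi(f+\Delta)-\chi(f)+k(f)\Delta\le4\min\{1,|\Delta|\}\,\frac{|\Delta|}{1+|f|}.\tag{3.3}$$

To check this, suppose first that $|\Delta|<1$. The left side vanishes if $|f|\ge2$, and it is at most $\Delta^2/2$ otherwise. Suppose next that $|\Delta|\ge1$. We have $k(f)\le1/(1+|f|)$ and

$$|\chi(f+\Delta)-\chi(f)|\le\frac{3|\Delta|}{1+|f|}.$$

The last bound holds for $|f|\le2$ because $\chi$ is 1-Lipschitz. For $|f|>2$, the difference is at most $1$, and it vanishes unless $|\Delta|\ge|f|-1\ge(1+|f|)/3$.

Apply (3.3) with $f=(F_t-y)/h$ and $\Delta=s\langle\xi_t,v\rangle/h$. Then $\min\{1,|\Delta|\}\le3\min\{1,\lambda\|\xi_t\|\}$. If $\|\xi_t\|\le\Lambda<|F_t-y|$, the left side of (3.3) vanishes, because $\Lambda-3s\Lambda>h$. By convexity of the sample function, $F(x+sv,\omega)\ge F_t+s\langle\xi_t,v\rangle$. Since $\chi$ is nonincreasing with values in $[0,1]$,

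$$\chi\Big(\frac{F(x+sv,\omega)-y}h\Big)-\chi\Big(\frac{F_t-y}h\Big)\le-s\langle G_t,v\rangle+12s|\langle b_t,v\rangle|+\mathbf 1\{L>\Lambda\}.$$

Take the expectation over $\omega$, and use (3.2) and $\mathbb P[L>\Lambda]\le sh$. Given any $W_t$ with $\|W_t\|\le h$, the expression in the proposition has mean at least $\varepsilon/(4\kappa)-h$. For other $W_t$ it is zero.

Finally, put $W^0:=r\Sigma_t^{1/2}Z$, so that $\|W_t\|\le e\|W^0\|$. Since $\operatorname{tr}\Sigma_t\le2$, Jensen's inequality gives $\mathbb E_t\exp(\|\Sigma_t^{1/2}Z\|^2/8)\le\sqrt2$. Hence, conditionally on the past,

$$\mathbb P\big[e\|W^0\|>h\big]\le\sqrt2\,e^{-\ell^2/(8e^2)}.\tag{3.4}$$

This is eventually smaller than any fixed power of $\varepsilon$, which completes the proof. □

The second proposition takes the place of a moment bound. The norm of $b_t$ can be as large as $\Lambda/h$, but its component in the perturbed directions is small on average.

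**Proposition 3.3.** *In an active round,*

$$\mathbb E_t\|b_t\|_{\Sigma_t}=O(h\ell),\qquad\mathbb E_t|\langle b_t,W_t\rangle|=O(h),\qquad|\mathbb E_t\langle G_t,W_t\rangle|=O(h).$$

**Proof:** For the analysis, extend each sample function to $\mathbb R^d$ by

$$x\mapsto\inf_{x'\in\mathbb B}\{F(x',\omega)+L(\omega)\|x-x'\|\}.$$

The extension is convex and $L(\omega)$-Lipschitz. For fixed $\omega$, put $g(z):=F(\theta_t+r\Sigma_t^{1/2}z,\omega)-y$. Wherever $g$ is differentiable, $\nabla g=r\Sigma_t^{1/2}\xi$ for every subgradient $\xi$ of $F$ at the corresponding point. This holds even if $\Sigma_t$ is singular.

Apply Lemma 2.1 for each fixed $\omega$, and use $\min\{1,\lambda\|\xi_t\|\}\le\min\{1,\lambda L(\omega)\}$. We obtain

$$\mathbb E_t\|b_t\|_{\Sigma_t}\le\frac3r\,\mathbb E\min\{1,\lambda L\}\int w,\qquad\mathbb E_t|\langle b_t,W_t\rangle|\le2\,\mathbb E\min\{1,\lambda L\}\int w.$$

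Here $\int w=2\log(1+\Lambda/h)=O(\ell)$. By (A2),

$$\mathbb E\min\{1,\lambda L\}\le\lambda+\int_\lambda^1(\lambda/u)^p\,du\le\lambda^p\big(1+\log(1/\lambda)\big)=O(r^2\ell).$$

This proves the first two bounds.

For the third, let $G'$ be defined like $G_t$, using the extension, but without the restriction $\|W_t\|\le h$. Since $\|G'\|\le\Lambda/h$, the Cauchy–Schwarz inequality and (3.4) give $\mathbb E_t|\langle G'-G_t,W_t\rangle|\le h$.

Fix $\omega$ and $Z$. If $L(\omega)\le\Lambda$, then $\langle G',W_t\rangle=-\frac{d}{dU}\chi(g(e^UZ)/h)$ for almost every $U$. Hence

$$\int_0^1\langle G',W_t\rangle\,dU=\chi(g(Z)/h)-\chi(g(eZ)/h).$$

If $L(\omega)>\Lambda$, the two sides differ by at most $3$, by (2.1) with the weight $k(\cdot/h)/h$. Thus

$$\mathbb E_t\langle G',W_t\rangle=\mathbb E_t\big[\bar\Phi(\theta_t+W^0)-\bar\Phi(\theta_t+eW^0)\big]+O(\Lambda^{-p}).$$

By (A3), $\bar\Phi=\alpha+O(h)$ within distance $h$ of $\theta_t$. Together with (3.4), this proves the third bound. □

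**Proof of Theorem 3.1:** The active rounds form an initial segment $1,\dots,\tau$, where $0\le\tau\le T$. Since $|\langle b_t,\theta_t\rangle|\le\|b_t\|_{\Sigma_t}$, Propositions 3.2 and 3.3 give

$$\frac{\varepsilon}{5\kappa}\,\mathbb E\tau\le\mathbb E\sum_{t\le\tau}\langle G_t,\theta_t-\theta^*\rangle+12\,\mathbb E\sum_{t\le\tau}|\langle b_t,\theta^*\rangle|+O(h\ell T).\tag{3.5}$$

We bound the two sums. By (A2), $\mathbb E\min\{L,\Lambda\}^2\le2\Lambda^{2-p}$. So in every round,

$$\mathbb E_t\|G_t\|^2\le2\Lambda^{2-p}/h^2=2h/\eta.\tag{3.6}$$

The projection satisfies

$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\langle G_t,\theta_t-\theta^*\rangle+\eta^2\|G_t\|^2.$$

After telescoping, the first expectation on the right of (3.5) is at most $2/\eta+hT\le3hT$.

For the second, note that whenever $A_t\ne0$,

$$\operatorname{tr}A_t\le\eta\|\xi_t\|^{2-p}/h^3\le1,\qquad\operatorname{tr}(C_tA_t)\le\eta\|b_t\|_{C_t}.$$

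Also $2|\langle b_t,\theta^*\rangle|\le\theta^{*\top}A_t\theta^*/\eta+m_t$. Lemma 2.2 holds on every sample path, so

$$2\sum_{t\le\tau}|\langle b_t,\theta^*\rangle|\le\frac{\log T+2}\eta+2\sum_{t\le\tau}\|b_t\|_{C_t}+\sum_{t\le\tau}m_t.$$

The first term on the right is $O(h\ell T)$. We have $C_t\preceq\Sigma_t$ and $\mathbb E\min\{L,\Lambda\}^p\le1+p\log\Lambda=O(\ell)$. By Proposition 3.3, the other two terms also have expectation $O(h\ell T)$.

Since $h\ell=\varepsilon/\ell$, inequality (3.5) gives $\mathbb E\tau=O(T/\ell)$. Therefore $\mathbb P[\tau=T]=O(1/\ell)$.

There are at most $T$ estimates, so all are accurate with probability $1-o(1)$ as $\varepsilon\to0$. If they are accurate and $\tau<T$, some $\theta_t$ with $t\le T$ satisfies $q_\alpha(\theta_t)\le q^*+\varepsilon/2$. Its anchor has an estimate of at most $q^*+\varepsilon/2+O(h)$. Hence

$$q_\alpha(\hat\theta)\le q^*+\varepsilon/2+O(h)\le q^*+\varepsilon.$$

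It remains to count the queries. Since $\Lambda^{2-p}\ge\Lambda^p\ge h^{-4}$, we have $\eta\le h^7$. Then (3.6) gives

$$\mathbb E\|\theta_{t+1}-\theta_t\|\le\sqrt{2h\eta}\le\sqrt2\,h^4.$$

The expected number of anchors is thus at most $1+\sqrt2\,h^3T$. Each costs $O(\ell^3/h^2)$ queries, for an expected total of $o(T)$. By Markov's inequality, the early stop occurs with probability $o(1)$. All three failure probabilities tend to zero uniformly in $d$. □

## 4. Limits of Quantile Optimization.

In this section $\alpha=1/2$, $\kappa=5$ and $\Theta$ is the closed unit ball. We say that a class *needs $N$ queries* if no randomized algorithm with fewer queries returns an $\varepsilon$-optimal point with probability at least $1/2$ on every instance of the class, in every dimension.

### 4.1. The Far Tail.

**Theorem 4.1.** *Consider instances that satisfy (A1) and (A3).*

*(a) For each $p\le1/3$ there is $c_p>0$ such that, for all small $\varepsilon$, the instances satisfying (A2) need $c_p\,\varepsilon^{2-4/p}$ queries.*

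*(b) For all small $\varepsilon$, the instances satisfying $\mathbb P[L>\varepsilon^{-3}]\le(200\varepsilon)^2$ need $\frac1{100}e^{1/(400\varepsilon)}$ queries.*

In the construction, rare samples supply the descent toward the optimum over a short initial distance. Common samples supply the rest, but they reveal nothing about its direction at the points that the algorithm visits.

**Proof:** Put $\gamma:=200\varepsilon$, $\vartheta:=\gamma/100$ and $m:=\lceil\gamma^{-3}\rceil$, and let $\rho\ge1/\gamma$. We construct instances on which

$$N\le\tfrac1{100}\min\{\rho^2,\ e^{1/(2\gamma)}\}\tag{4.1}$$

queries do not suffice. An integer $n\ge\rho^2$ will be taken large, and then an integer $m'$ larger still.

*Construction.* Write $\theta=(a,u)\in\mathbb R^m\times\mathbb R^{m'}$. Choose a uniformly random unit vector $a^*\in\mathbb R^m$. Independently, choose a uniformly random orthonormal family $u^*,e_1,\dots,e_n$ in $\mathbb R^{m'}$. These vectors specify the instance. Define

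$$g_j:=u^*+\rho e_j,\qquad D(a):=\max\{\langle z,a\rangle:\|z\|\le1,\ \langle z,a^*\rangle\le\gamma\},$$

$$\Gamma_j(\theta):=\min\Big\{\langle g_j,u\rangle,\ \ \langle a^*,a\rangle+3\gamma,\ \ 1-\frac{D(a)}{2\gamma}\Big\}.$$

The function $D$ is convex and 1-Lipschitz, with $D(a^*)=\gamma$. It equals $\|a\|$ whenever $\langle a^*,a\rangle\le\gamma\|a\|$. Each $\Gamma_j$ is concave. We also have

$$\frac1n\sum_j|\langle g_j,v\rangle|\le\Big(1+\frac\rho{\sqrt n}\Big)\|v\|\le2\|v\|.\tag{4.2}$$

Let $\zeta\sim N(0,2\pi I_m)$, and define the jointly convex functions

$$K(a,y):=\mathbb E(\langle\zeta,a\rangle+\gamma y)_+,\qquad R(a,y):=\mathbb E(\langle\zeta,a\rangle+\gamma y-10)_+.$$

Then $K(a,0)=\|a\|$, the function $K$ is 2-Lipschitz in $a$, and both functions have slopes in $[0,\gamma]$ in $y$. Put

$$H_j(\theta,y):=\Gamma_j(\theta)-K(a,y)+2\gamma y+9\gamma,\qquad J:=\frac1n\sum_j\min\{H_j,0\}.$$

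These functions are jointly concave, and the slopes of $H_j$ in $y$ lie in $[\gamma,2\gamma]$. For $|y|\le2$,

$$\Gamma_j-\|a\|+5\gamma\le H_j\le\Gamma_j-\|a\|+13\gamma\le16\gamma.\tag{4.3}$$

By (4.2) and (4.3), for small $\gamma$ we have $-2/\gamma\le J\le0$ on $\mathbb B\times[-2,2]$. Moreover, $J$ is $(1/\gamma)$-Lipschitz in $\theta$.

A sample is one of the following functions $\Psi$. All random ingredients are independent, and $\pi_0:=1-10\vartheta-16\gamma\vartheta$.

| Type | Probability | $\Psi(\theta,y)$ | Randomness |
|---|---|---|---|
| 0 | $\pi_0$ | $y+(2\vartheta/\pi_0)J(\theta,y)-V$ | $V$ uniform on $[-1,1]$ |
| 1 | $10\vartheta$ | $\langle\zeta,a\rangle+\gamma y-V$ | $\zeta$ as above, $V$ uniform on $[0,10]$ |
| 2 | $16\gamma\vartheta$ | $H_j(\theta,y)-V$ | $j$ uniform on $\{1,\dots,n\}$, $V$ uniform on $[0,16\gamma]$ |

Let $F(\theta)$ be the unique root $y$ of $\Psi(\theta,y)=0$. Its epigraph is $\{\Psi\ge0\}$, so $F$ is convex. The oracle returns the subgradient of least norm. For type 0, the root lies in $[-1,1.05]$.

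*Tails.* Divide the Lipschitz constant of $\Psi$ in $\theta$ by its least slope in $y$. For the three types, this gives

$$L\le1/40,\qquad L\le\|\zeta\|/\gamma,\qquad L\le3\rho/\gamma.$$

By Markov's inequality, $\mathbb P[\|\zeta\|>\gamma^{-2}]\le7\gamma$. Hence $\mathbb P[L>\gamma^{-3}]\le\gamma^2$ for every $\rho$. Taking $\rho$ large in (4.1) will therefore prove (b).

For $p\le1/3$,

$$\mathbb EL^p\le40^{-p}+O(\gamma^{1-5p/2})+\gamma^2(3\rho/\gamma)^p.$$

This is at most $1$ for small $\gamma$ if $\rho$ is a small multiple, depending on $p$, of $\gamma^{1-2/p}$. Then (A2) holds, and (4.1) will prove (a).

*Quantiles.* Let $|y|\le1/2$. By (4.3) and the bounds on $J$, the three types contribute

$$\frac{\pi_0(1+y)}2+\vartheta J,\qquad\vartheta(K-R),\qquad\frac\vartheta n\sum_j(H_j)_+$$

to $\Phi$. The function $K$ cancels in the sum. With $\bar\Gamma:=n^{-1}\sum_j\Gamma_j$, we obtain

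$$\Phi(\theta,y)=\frac{\pi_0(1+y)}2+\vartheta\big[\bar\Gamma(\theta)-R(a,y)+2\gamma y+9\gamma\big].\tag{4.4}$$

This is jointly concave on $\mathbb B\times[-1/2,1/2]$. For small $\gamma$, its slopes in $y$ lie in $[0.4,0.6]$, and it differs from $(1+y)/2$ by at most $0.03$. So for $|\beta-1/2|\le1/5$, the quantile $q_\beta$ takes values in $(-1/2,1/2)$ and is convex. Also $|q_{1/2}|\le0.06$. Thus (A3) holds.

At $\theta^\circ:=(a^*,u^*)/\sqrt2$ we have $\bar\Gamma\ge0.64$. There we also have $R\le0.08$, because $(x-10)_+\le x^2/40$. If $\bar\Gamma(\theta)\le2\gamma$, then (4.4) gives $\Phi(\theta^\circ,y)-\Phi(\theta,y)\ge\vartheta/2=\varepsilon$ for $|y|\le1/2$. Consequently,

$$\bar\Gamma(\theta)\le2\gamma\quad\Longrightarrow\quad q_{1/2}(\theta)>q_{1/2}(\theta^\circ)+\varepsilon.\tag{4.5}$$

*A simulated oracle.* Call an index $j$ *revealed* once it has been drawn in a sample of type 2, including the current sample. The simulated oracle replaces $\Gamma_j$ by

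$$\Gamma_j^0:=\begin{cases}\min\{\langle g_j,u\rangle,\ 1-\|a\|/(2\gamma)\},&j\text{ revealed},\\ \min\{0,\ 1-\|a\|/(2\gamma)\},&\text{otherwise}.\end{cases}$$

Its replies depend on the instance only through the revealed $g_j$. Call a query $(a,u)$ *typical* if both of the following hold:

- either $a=0$ or $|\langle a^*,a\rangle|<\gamma\|a\|$;
- $|\langle g_j,u\rangle|<\gamma$ for every $j$ not revealed before this query.

We claim that at a typical query the two oracles give the same reply, unless an index is drawn for the second time. Near a typical query, the second entry in the definition of $\Gamma_j$ exceeds $\gamma$. If $a\ne0$, the third entry equals $1-\|a\|/(2\gamma)$ nearby. If $a=0$, both of these are close to $1$ nearby.

For type 1 there is nothing to prove. For type 2 with a new index, these facts give $\Gamma_j=\Gamma_j^0$ near the query. For type 0, they give

$$\min\{\Gamma_j,-\gamma\}=\min\{\Gamma_j^0,-\gamma\}$$

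near the query, for every $j$. So wherever $\Gamma_j\ne\Gamma_j^0$, both are at least $-\gamma$, which forces $\|a\|\le3\gamma$. By the first inequality in (4.3), both versions of $H_j$ are then positive for $|y|\le2$. Hence the two versions of $J$ agree near the query for such $y$. This proves the claim.

*All queries are typical.* Run any algorithm satisfying (4.1) against the simulated oracle, and count its output as one further point.

Its points are independent of $a^*$. The spherical cap bound $\mathbb P[|\langle a^*,z\rangle|\ge\gamma]\le2e^{-m\gamma^2/2}$ holds for each unit vector $z$. So the first condition of typicality fails somewhere with probability at most $2(N+1)e^{-1/(2\gamma)}\le0.03$.

The expected number of samples of type 2 is at most $0.16\gamma^2N$. By Markov's inequality, their number exceeds $\gamma^2\rho^2/16$ with probability at most $0.03$. An index is repeated with probability at most $N^2/n$, which is at most $0.01$ for large $n$.

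Suppose that $i\le\gamma^2\rho^2/16$ indices have been revealed. The revealed vectors have Gram matrix $\rho^2I+\mathbf 1\mathbf 1^\top$, and each has inner product $1$ with an unrevealed $g_j$. The projection of $g_j$ onto their span therefore has norm

$$\Big(\frac{i}{\rho^2+i}\Big)^{1/2}\le\frac\gamma4.$$

Condition on the revealed vectors and on all the randomness of the samples and the algorithm. The remaining component of $g_j$ is then uniform on a sphere of radius at most $\rho+1$ in the orthogonal complement. Its inner product with the next point tends to zero in probability as $m'\to\infty$, uniformly over algorithms. Since $\|u\|<2$, a union bound over the $n$ indices and $N+1$ points shows that the second condition fails with additional probability at most $0.01$ when $m'$ is large.

Thus, with probability at least $0.9$, the real and simulated runs coincide and the output $\hat\theta$ is typical. In that case, for large $n$,

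$$\bar\Gamma(\hat\theta)\le\gamma+\frac{N(\rho+1)}n\le2\gamma.$$

By (4.5), the algorithm fails. It therefore fails with probability at least $0.9$ on some fixed instance. □

### 4.2. Nonconvex Sample Functions.

Convexity of the sample functions entered §3 twice, through the subgradient inequality and through Lemma 2.1. It cannot be dropped, even when the quantiles are linear.

**Proposition 4.2.** *Replace (A1) by the requirement that the sample functions be Lipschitz, and let the oracle return their gradients where these exist. Keep (A2), with any $p\le1$, and (A3). Then, for $\varepsilon=1/20$, the class needs $N$ queries for every finite $N$.*

**Proof:** Put $\delta:=1/(10N)$. Let $u^*$ be a uniformly random unit vector, let $x:=\langle u^*,\theta\rangle$, and let $\bar x$ be $x$ clipped to $[-\delta,\delta]$. Let $V$ be uniform on $[-1,1]$, and let $B$ be an independent Bernoulli variable with mean $\delta$. Define

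$$F(\theta):=V-\frac{x-\bar x}{10}-\frac{B\bar x}{10\,\delta}.$$

Then $\mathbb EL\le1/5$, so (A2) holds for every $p\le1$. For $|y|\le0.7$, we have $\Phi(\theta,y)=(1+y+x/10)/2$. Hence $q_\beta(\theta)=2\beta-1-x/10$ for $|\beta-1/2|\le1/5$, and (A3) holds.

When $B=0$ and $|x|<\delta$, the reply is $(V,0)$. With probability at least $0.9$, all $N$ samples have $B=0$. An algorithm that receives only the replies $(V,0)$ chooses points independently of $u^*$. For large $d$, all these points, including the output, satisfy $|x|<\delta$ with probability at least $0.9$. So with probability at least $0.8$, its error is at least $(1-\delta)/10>1/20$. □

## 5. Conclusion.

Under (A1)–(A3), a quantile can be minimized with a polynomial, dimension-free number of stochastic gradients for every positive tail index, and without storing the samples. The advantage over expectations that Kim and Powell sought therefore does not depend on ordering the samples. It does depend on their convexity and on some control of the far tail.

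We have not determined the optimal exponent. For the median and $p\le1/3$, it lies between $4/p-2$ and $2+2/p+4/p^2$. For Cauchy tails our upper bound is $\tilde O(\varepsilon^{-8})$. The density bounds in (A3) exclude an atom at the quantile, such as the one in the newsvendor example of [9]. Whether they can be removed is also open.

## REFERENCES

[1] Arora, S., Kale, S. 2016. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM.* **63**(2).

[2] Ball, K. 1993. The reverse isoperimetric problem for Gaussian measure. *Discrete and Computational Geometry.* **10** 411-420.

[3] Borell, C. 1975. Convex set functions in $d$-space. *Periodica Mathematica Hungarica.* **6** 111-136.

[4] Hong, L.J. 2009. Estimating quantile sensitivities. *Operations Research.* **57**(1) 118-130.

[5] Hu, J., Peng, Y., Zhang, G., Zhang, Q. 2022. A stochastic approximation method for simulation-based quantile optimization. *INFORMS Journal on Computing.* **34**(6) 2889-2907.

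[6] Hu, J., Song, M., Fu, M.C. 2023. Quantile optimization via multiple timescale local search for black-box functions. arXiv:2308.07607.

[7] Jakovetić, D., Bajović, D., Sahu, A.K., Kar, S., Milošević, N., Stamenković, D. 2023. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. *SIAM Journal on Optimization.* **33**(2) 394-423.

[8] Kibzun, A., Matveev, E. 2012. Optimization of the quantile criterion for the convex loss function by a stochastic quasigradient algorithm. *Annals of Operations Research.* **200** 183-198.

[9] Kim, J.H., Powell, W.B. 2011. Quantile optimization for heavy-tailed distributions using asymmetric signum functions. Manuscript, Princeton University.

[10] Lattimore, T., György, A. 2023. A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371.

[11] Liu, G., Hong, L.J. 2009. Kernel estimation of quantile sensitivities. *Naval Research Logistics.* **56**(6) 511-525.

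[12] Nazarov, F. 2003. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1807**, 169-187.

[13] Nemirovski, A.S., Yudin, D.B. 1983. *Problem Complexity and Method Efficiency in Optimization.* John Wiley and Sons, New York.

[14] Obozov, M., Dvinskikh, D., Gasnikov, A. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. arXiv:2612.49284.

[15] Prékopa, A. 1995. *Stochastic Programming.* Kluwer, Dordrecht.

[16] Puchkin, N., Gorbunov, E., Kutuzov, N., Gasnikov, A. 2024. Breaking the heavy-tailed noise barrier in stochastic optimization problems. *International Conference on Artificial Intelligence and Statistics.*

[17] Risteski, A., Li, Y. 2016. Algorithms and matching lower bounds for approximately-convex optimization. *Advances in Neural Information Processing Systems.* **29**.

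[18] Singer, Y., Vondrák, J. 2015. Information-theoretic lower bounds for convex optimization with erroneous oracles. *Advances in Neural Information Processing Systems.* **28**.

[19] Vural, N.M., Yu, L., Balasubramanian, K., Volgushev, S., Erdogdu, M.A. 2022. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. *Conference on Learning Theory.*

[20] Warmuth, M.K., Kuzmin, D. 2008. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research.* **9** 2287-2320.
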